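# Optimal Diagonal Preconditioning and the Distance to Rank Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some matrices stay ill-conditioned however their rows and columns are scaled. We ask what the optimal two-sided condition number $\kappa^*$ of an $m\times n$ matrix of rank $n$ measures. The answer is the reciprocal of $\delta$, the smallest relative change of the entries that lowers the rank. For every $m$, we prove
$$n^{-1/2}\le \delta\,\kappa^*\le 1/\sin(\pi/2n).$$
The upper bound is attained for all odd $n$, and the lower bound for all perfect squares $n$. Theorems of this kind were known for square matrices, with upper constant $n$, and their pseudoinverse analogue for rectangular matrices is false. Our proof rounds a dual solution of the preconditioning problem to a perturbation that lowers the rank. It yields a polynomial-time algorithm that approximates $\delta$ within about $2n/\pi$. We show that approximation within $n^{1-\epsilon}$ is NP-hard, even for square matrices. We also show that the $n\times n$ submatrices determine $\delta$ within a factor $n^2$.

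## 1. Introduction

The search for the best scaling of a matrix goes back to Forsythe and Straus (1955) and Bauer (1963). Qu et al. (2022) made it a computational problem for matrices of any shape. For $A\in\mathbb R^{m\times n}$ of rank $n$, they use semidefinite programs (SDPs) to compute
$$\kappa^*(A):=\inf_{D_1,D_2}\kappa\big(D_1^{1/2}AD_2^{-1/2}\big),\qquad \kappa(B):=\frac{\sigma_{\max}(B)}{\sigma_{\min}(B)},\tag{1}$$
where $D_1,D_2$ range over positive diagonal matrices. (They write $\kappa^*$ for the square of this number.) A small value of $\kappa^*(A)$ says that any ill-conditioning of $A$ comes from a poor choice of units. We ask what a large value says.

To see what answer to expect, recall that $1/\kappa(A)$ is the relative distance, in the spectral norm, from $A$ to the matrices of lower rank. This distance changes under scaling. Its scale-invariant counterpart is the *componentwise distance*
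$$\delta(A,E):=\inf\{t\ge0:\ \operatorname{rank}(A+\Delta)<n\text{ for some real }\Delta\text{ with }|\Delta|\le tE\}$$
with the weight matrix $E=|A|$. Absolute values and inequalities are entrywise, and we write $\delta(A):=\delta(A,|A|)$. If $\delta(A)$ is below the relative accuracy of the data, then the data cannot establish that the columns of $A$ are independent.

With $\rho$ denoting the spectral radius, the following is known.

- **Exact computation.** Computing the componentwise distance is NP-hard (Poljak and Rohn 1993).
- **Square matrices.** A conjecture recorded by Demmel (1992) states that $1/\rho(|A^{-1}||A|)$ determines $\delta(A)$ up to a factor depending on $n$. Rump (1997, 1999a) proved it for all weights $E\ge0$, and Zhang (2026) obtained the sharp factor $n$.
- **Rectangular matrices.** The corresponding statement for the pseudoinverse $A^+$ is false (Rump 1999b).

| | Shape | Lower bound on $\delta(A,E)$ | Guaranteed factor |
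|---|---|---|---|
| Rump (1999a) | square | $1/\rho(\lvert A^{-1}\rvert E)$ | $(3+2\sqrt2)n$ |
| Zhang (2026) | square | $1/\rho(\lvert A^{-1}\rvert E)$ | $n$ |
| Pseudoinverse bound | any | $1/\rho(\lvert A^{+}\rvert E)$ | none |
| Theorem 2 | any | optimal two-sided scaling | $1/\sin(\pi/2n)\sim 2n/\pi$ |

**Table 1.** Estimates of the componentwise distance to rank deficiency.

We show that optimal two-sided preconditioning restores the connection for rectangular matrices. Either scaling makes $A$ well-conditioned, or a small relative change of its entries makes it rank deficient. The constants do not depend on the number of rows, and they are attained in infinitely many dimensions. The upper bound is also new for square matrices. There, Zhang's theorem and the classical inequality $\kappa^*(A)\le\rho(|A^{-1}||A|)$ (Bauer 1963, Rump 2003) give only $\delta\kappa^*\le n$. We then find the perturbation in polynomial time, and prove that no efficient algorithm has a substantially better guarantee unless P = NP.

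Recent work on optimal preconditioning concerns algorithms and the choice of objective (Jambulapati et al. 2023, Ghadimi et al. 2025, Doğan et al. 2025). Peña (2003) and Lewis (2003) characterize structured distances for rectangular systems exactly, through nonconvex problems. Hartman and Hladík (2018) discuss semidefinite approximations for square matrices with rank-one weights. To our knowledge, the rectangular quantity (1) has not been compared with $\delta(A)$ before.

The closest work is Zhang (2026), to whom the use of plank theorems in this subject is due. That paper applies the theorem of Ball (1991) to the rows of $A^{-1}$, and uses the zone theorem of Jiang and Polyanskii (2017) and Ortega-Moreno (2021) for a related question. Our argument needs no inverse. We apply the zone theorem to a dual solution of the preconditioning problem, of the kind familiar from structured singular values (Packard and Doyle 1993).

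## 2. Problem Setup and Main Results

Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$ and rows $a_i^T$, and $E\in\mathbb R^{m\times n}$ is nonnegative. Unmarked norms are Euclidean or spectral. We set $1/0=\infty$ and
$$c_n:=\frac1{\sin(\pi/2n)}.$$
Alongside (1), we use the weighted preconditioning problem
$$\chi(A,E):=\inf_{D_1,D_2}\frac{\|D_1^{1/2}ED_2^{-1/2}\|}{\sigma_{\min}(D_1^{1/2}AD_2^{-1/2})},\qquad \chi(A):=\chi(A,|A|).$$
Neither infimum needs to be attained.

**Overview.** Section 2.1 gives the dual of the weighted problem. Section 2.2 states the main inequalities, and Section 2.3 relates a tall matrix to its square submatrices. Section 3 treats computation, and Section 4 gives extremal examples. Proofs are in the appendices.

### 2.1. Problem Reformulation

For $\gamma>0$, consider the following weighted version of the matrix inequalities of Qu et al. (2022), in diagonal unknowns:
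$$A^TD_1A\succ D_2,\qquad \gamma^2D_2\succ E^TD_1E,\qquad D_1\succ0.\tag{2}$$
On the other hand, the criterion of Oettli and Prager (1964) says that $\delta(A,E)\le t$ exactly when
$$|Ax|\le tE|x|\quad\text{for some }x\ne0.\tag{3}$$
The obstruction to (2) turns out to be condition (3) with vectors in place of the scalars $x_j$.

**Proposition 1.** *System (2) is feasible if and only if $\chi(A,E)<\gamma$. It is infeasible if and only if there are $v_1,\dots,v_n\in\mathbb R^n$, not all zero, such that*
$$\gamma\Big\|\sum_jA_{ij}v_j\Big\|\le\sum_jE_{ij}\|v_j\|\qquad(i=1,\dots,m).\tag{4}$$

### 2.2. A Condition Number Theorem for Optimal Two-sided Preconditioning

Projecting the vectors in (4) onto a line cannot increase any of the $m$ left-hand sides. To recover (3), we therefore need only a line on which none of the $n$ vectors shrinks too much. This explains why $m$ does not appear in our bounds.

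**Theorem 1.** *If every row of $A$ has at most $s\le n$ nonzero entries, then*
$$\frac1{\sqrt s}\le\delta(A)\,\kappa^*(A)\le\frac1{\sin(\pi/2n)}.$$

For the weighted problem, the factor $\sqrt s$ disappears.

**Theorem 2.** *For every $E\ge0$,*
$$\frac1{\chi(A,E)}\le\delta(A,E)\le\frac{c_n}{\chi(A,E)}.$$

Section 4 shows that $c_n$ is optimal in Theorem 2 for every $n$, even with $E=|A|$, and in Theorem 1 for every odd $n$.

We always have $\delta(A)\le1$, and relative perturbations smaller than one preserve all signs. Theorem 1 thus gives a guarantee that depends on signs alone.

**Corollary 1.** *If every matrix with the sign pattern of $A$ has rank $n$, then $\kappa^*(A)\le c_n$, whatever the magnitudes of the entries.*

### 2.3. Left Inverses and Square Submatrices

Row scaling changes the left inverse that least squares selects. This suggests replacing the pseudoinverse by the best left inverse:
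$$\rho^*(A,E):=\inf\{\rho(|L|E):\ LA=I_n\}.$$
For a set $S$ of rows, let $A_S$ and $E_S$ be the corresponding submatrices.

**Theorem 3.** *For every $E\ge0$,*
$$\frac1{\rho^*(A,E)}\le\delta(A,E)\le\frac n{\rho^*(A,E)},$$
$$\max_{|S|=n}\delta(A_S,E_S)\le\delta(A,E)\le n^2\max_{|S|=n}\delta(A_S,E_S).$$

For $m=n$, the first line is Zhang's theorem. To read the second, suppose that every choice of $n$ rows can be made dependent by a perturbation of size $t$, with a different perturbation for each choice. Then one perturbation of size $n^2t$ makes all these choices dependent at once. There is a tropical analogue of this statement, which Akian et al. (2012) prove by nonlinear Perron–Frobenius theory. Our proof also uses a nonlinear eigenvector.

## 3. Approximating the Distance via Semidefinite Programming

### 3.1. A Bisection Algorithm with Rounding

For a trial distance $t$, consider the SDP
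$$\min_{X,Y\succeq0}\ \max_i\big(a_i^TXa_i-t^2|a_i|^TY|a_i|\big)\quad\text{s.t.}\quad\operatorname{diag}X=\operatorname{diag}Y,\quad\operatorname{Tr}X=1.\tag{5}$$
A positive optimal value proves that $\delta(A)>t$. Indeed, a unit solution of (3) gives a nonpositive value at $X=xx^T$, $Y=|x||x|^T$. The algorithm has three steps.

1. Bisect on $t$ to locate the point at which the value of (5) ceases to be positive.
2. Factor $X$ as the Gram matrix of vectors $v_j$, and set the negligible vectors to zero.
3. Search along great circles for a direction $u$ that is far from orthogonal to all remaining $v_j$. Return a perturbation that puts $x=(\langle v_j,u\rangle)_j$ in the kernel.

Appendix B specifies the tolerances and proves the following guarantee in the bit model.

**Theorem 4.** *Given rational $A$ and $\epsilon\in(0,1)$, the algorithm returns a rational number $\ell$ and a rational matrix $\Delta$ with*
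$$\ell\le\delta(A),\qquad|\Delta|\le(1+\epsilon)c_n\,\ell\,|A|,\qquad\operatorname{rank}(A+\Delta)<n.$$
*It is deterministic, and its running time is polynomial in the input length and $1/\epsilon$.*

### 3.2. Hardness of Approximation

An algorithm approximates $\delta$ within $\Gamma$ if it returns $\ell$ with $\ell\le\delta(A)\le\Gamma\ell$. Theorem 4 achieves $\Gamma=O(n)$, and this is close to the limit.

**Theorem 5.** *For each fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\delta(A)$ within $n^{1-\epsilon}$ for nonsingular integer $n\times n$ matrices. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $n/\log^3n$ for all large $n$.*

As in Poljak and Rohn (1993), we start from Max-Cut. The large gap comes from chains of equations $w_0=w_1=\dots=w_L$. A relative perturbation of order $1/L$ can change $w_L/w_0$ by a constant factor, but changing its sign requires a perturbation of size one.

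## 4. Extremal Examples

For $n\ge2$, define the square matrix $C_n$ by
$$(C_nx)_i=x_i-x_{i+1},\qquad x_{n+1}:=-x_1.$$
Rump (1999a) used cyclic matrices of this kind for the same purpose. For $0<\eta<1$, let
$$T_\eta=\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix},\qquad G_\eta=\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\\\eta&-\eta\end{pmatrix}.$$

**Proposition 2.**

1. *We have $\delta(C_n)=1$ and $\chi(C_n)=c_n$. Moreover, $\kappa^*(C_n)=c_n$ for odd $n$, and $\kappa^*(C_n)\ge\cot(\pi/2n)$ for even $n$.*
2. *If $n$ is a perfect square and the rows of $H$ are all vectors in $\{\pm1\}^n$ with sum $\sqrt n$, then $\kappa^*(H)=1$ and $\delta(H)=n^{-1/2}$.*
3. *Let $k\ge3$ be odd and $A_\eta=T_\eta\otimes C_k$. As $\eta\to0$, we have $\kappa^*(A_\eta)\to\infty$ and $\liminf\delta(A_\eta)\kappa^*(A_\eta)\ge c_k$.*
4. *We have $\delta(G_\eta)=\kappa^*(G_\eta)=1$, but $\rho(|G_\eta^+||G_\eta|)\ge1/(6\eta)$.*

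Parts 1 and 2 give the sharpness claims. Part 3 shows that a factor of order $n$ is needed even for arbitrarily ill-conditioned matrices. Part 4 illustrates the failure of the pseudoinverse observed by Rump (1999b). The small third row certifies full rank, and row scaling gives it the weight it needs.

## 5. Concluding Remarks

The optimal two-sided condition number measures how accurately the entries of a matrix must be known to establish that it has full rank. An infeasible preconditioning SDP is therefore informative: its dual solution can be rounded to a nearby matrix of lower rank. Under the Exponential Time Hypothesis, the resulting approximation factor is optimal up to logarithms.

We have not determined two constants. For even $n$, the best upper constant in Theorem 1 lies in $[\cot(\pi/2n),c_n]$, an interval of length $\tan(\pi/4n)\le1/n$. We also do not know whether the factor $n^2$ in Theorem 3 can be reduced.

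## Appendix A. Basic Facts about the Componentwise Distance

We first verify criterion (3). If $(A+\Delta)x=0$ and $|\Delta|\le tE$, then $|Ax|\le tE|x|$. Conversely, given (3), set
$$\Delta_{ij}=-\frac{(Ax)_i}{(E|x|)_i}\,E_{ij}\operatorname{sign}(x_j),\qquad 0/0:=0.\tag{6}$$
Then $|\Delta|\le tE$ and $(A+\Delta)x=0$. Since $x$ can be restricted to the compact unit sphere, $\delta(A,E)$ is attained when finite. In particular, it is positive.

With $\operatorname{sign}0=0$, we have the elementary implication
$$t<1,\quad|p-q|\le t(|p|+|q|)\quad\Longrightarrow\quad\operatorname{sign}p=\operatorname{sign}q.\tag{7}$$

We use three published theorems.

**Zone theorem** (Jiang and Polyanskii 2017, Ortega-Moreno 2021). For any vectors $v_1,\dots,v_n$ in a real Euclidean space, some unit vector $u$ satisfies $|\langle v_j,u\rangle|\ge\sin(\pi/2n)\|v_j\|$ for all $j$.

**Plank theorem** (Ball 1991). For any origin-symmetric convex body $K$ and linear functionals $\varphi_1,\dots,\varphi_n$, some $x\in K$ satisfies $|\varphi_j(x)|\ge\frac1n\max_K\varphi_j$ for all $j$.

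**Bernstein–Szegő inequality** (Borwein and Erdélyi 1995, Section 5.1). A real trigonometric polynomial $P$ of degree at most $k$ satisfies $(P')^2+k^2P^2\le k^2\|P\|_\infty^2$.

## Appendix B. Details on the Algorithm in Section 3

This appendix proves Theorem 4. Clear denominators so that $A$ is integral, and let $U=\max_i\|a_i\|_1$. Since $\det(A^TA)\ge1$, we have $\sigma_{\min}(A)\ge\|A\|_F^{1-n}$. Criterion (3) gives
$$1\ge\delta(A)\ge\sigma_{\min}(A)/\|A\|_F\ge(mU)^{-n}=:\ell_0.$$
Define
$$\xi=\epsilon/8,\qquad\theta=\xi\ell_0/(3U),\qquad\tau_r=\theta^r/(2n)\quad(0\le r\le n),\qquad\eta=\tau_n/2.$$
These numbers have polynomial bit length.

### B.1. Bisection and Truncation

The feasible set of (5) is bounded. Within its affine hull, it contains the ball of radius $1/n$ about $(I/n,I/n)$. The ellipsoid method (Grötschel et al. 1988) therefore finds, in polynomial time, a rational feasible point within $\eta^2$ of the optimal value. Call $t$ *accepted* if the value found is at most $\eta^2$. Otherwise the optimal value is positive, so $\delta(A)>t$.

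Start with $\ell=\ell_0$ and $h=1$, where $h$ is accepted with $X=Y=e_1e_1^T$. Bisect, keeping $\ell\le\delta(A)$ and $h$ accepted, until $h\le(1+\xi)\ell$. This takes $O(\log(1/(\xi\ell_0)))$ steps.

Let $(X,Y)$ be the point for the final $h$, and let $v_j$ be Gram vectors of $X$. Since $|Y_{jk}|\le\|v_j\|\|v_k\|$, we have $\|\sum_jA_{ij}v_j\|\le h\sum_j|A_{ij}|\|v_j\|+\eta$. Replacing each $v_j$ by a rational approximation within $\eta/(2U)$ gives
$$\Big\|\sum_jA_{ij}v_j\Big\|\le h\sum_j|A_{ij}|\|v_j\|+\tau_n,\qquad\max_j\|v_j\|\ge\tau_0.$$

At most $n-1$ of the norms are below $\tau_0$. Hence one of the $n$ intervals $[\tau_{r+1},\tau_r)$ contains none of them. For this $r$, put
$$J=\{j:\|v_j\|\ge\tau_r\},\qquad R_i=\sum_{j\in J}|A_{ij}|\|v_j\|.$$
The set $J$ is nonempty. If $R_i>0$, then $R_i\ge\tau_r$ by integrality, and
$$\Big\|\sum_{j\in J}A_{ij}v_j\Big\|\le hR_i+2U\tau_{r+1}+\tau_n\le hR_i+3U\theta\tau_r\le(1+\xi)hR_i.\tag{8}$$
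If $R_i=0$, the first and last expressions in (8) both vanish.

### B.2. Rounding along Great Circles

Let $k=|J|$ and
$$F(u)=\prod_{j\in J}\frac{|\langle v_j,u\rangle|}{\|v_j\|\|u\|}\le1.$$
Maximizing this product is the idea behind the proofs of the zone theorem by Ortega-Moreno (2021) and Zhao (2021). We need a quantitative improvement step.

**Lemma 1.** *Suppose that $F(u)>0$ and $|\langle v_j,u\rangle|\le(1-\xi)\sin(\pi/2k)\|v_j\|\|u\|$ for some $j\in J$. On the unit circle in $\operatorname{span}(u,v_j)$, any grid of angular spacing at most $\xi^2/(2k)$ contains a point $u'$ with $F(u')\ge(1+3\xi^2/4)F(u)$.*

*Proof.* On this circle, $F=|P|$ for a real trigonometric polynomial $P$ of degree at most $k$. By concavity of the sine, the factor $\langle v_j,\cdot\rangle$ has a zero within angle $(1-\xi)\pi/2k$ of $u$. The Bernstein–Szegő inequality shows that $\arcsin(P/b)$ is $k$-Lipschitz for every $b>\|P\|_\infty$. Letting $b\downarrow\|P\|_\infty$ gives
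$$F(u)\le\|P\|_\infty\cos(\xi\pi/2)\le(1-\xi^2)\|P\|_\infty.$$
Also $|P'|\le k\|P\|_\infty$, so the grid point nearest a maximizer has value at least $(1-\xi^2/4)\|P\|_\infty$. ∎

Choose a rational $\varrho$ of polynomial bit length between $(1-2\xi)/c_k$ and $(1-\xi)/c_k$. Among the vectors $(1,q,\dots,q^{n-1})$ with $q=0,\dots,n^2$, one is orthogonal to no $v_j$ with $j\in J$. Start from it. Its value $F_0$ has polynomially bounded $\log(1/F_0)$, because all data are rational of polynomial bit length.

While some $j\in J$ has $|\langle v_j,u\rangle|<\varrho\|v_j\|\|u\|$, apply Lemma 1. The function $F$ is $k$-Lipschitz on the unit sphere. Computing grid points with absolute error at most $\xi^2F_0/(8k)$ therefore retains a gain of $1+\xi^2/2$ per step. A fixed polynomial precision suffices, and the search stops after $O(1+\xi^{-2}\log(1/F_0))$ steps.

Finally, set $x_j=\langle v_j,u\rangle$ for $j\in J$, and $x_j=0$ otherwise. Then $x\ne0$, and (8) gives
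$$|Ax|\le\frac{(1+\xi)h}{\varrho}|A||x|\le\frac{(1+\xi)^2}{1-2\xi}\,c_n\ell\,|A||x|\le(1+\epsilon)c_n\ell\,|A||x|.$$
Formula (6) produces the required rational matrix $\Delta$. ∎

## Appendix C. Proofs of Results

### C.1. Proof of Proposition 1

System (2) forces $D_2\succ0$. With $B=D_1^{1/2}AD_2^{-1/2}$ and $Q=D_1^{1/2}ED_2^{-1/2}$, it reads $\sigma_{\min}(B)>1$ and $\|Q\|<\gamma$. Multiplying $D_2$ by a scalar can arrange this exactly when $\|Q\|<\gamma\sigma_{\min}(B)$. This proves the first claim.

Suppose that (2) and (4) both hold. Let $V$ have rows $v_j^T$, and let $y_j=\|v_j\|$. Squaring (4) and summing with weights $(D_1)_{ii}$ gives
$$\gamma^2\operatorname{Tr}(V^TA^TD_1AV)\le y^TE^TD_1Ey<\gamma^2y^TD_2y=\gamma^2\operatorname{Tr}(V^TD_2V).$$
This contradicts $A^TD_1A\succ D_2$.

Now suppose that (2) is infeasible. As $D_1,D_2$ range over all real diagonal matrices, the triples
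$$\big(A^TD_1A-D_2,\ \ \gamma^2D_2-E^TD_1E,\ \ \operatorname{diag}D_1\big)$$
form a linear subspace. It misses the open convex cone of triples consisting of two positive definite matrices and a positive vector. By separation, some nonzero $(X,Y,z)$ with $X,Y\succeq0$ and $z\ge0$ is orthogonal to the subspace. That is,
$$(AXA^T)_{ii}+z_i=(EYE^T)_{ii},\qquad X_{jj}=\gamma^2Y_{jj}.$$
If $X=0$, these equations force $Y=0$ and $z=0$. Hence $X$ is the Gram matrix of vectors $v_j$ that are not all zero. Since $E\ge0$ and $|Y_{jk}|\le\sqrt{Y_{jj}Y_{kk}}$,
$$\Big\|\sum_jA_{ij}v_j\Big\|^2\le(EYE^T)_{ii}\le\gamma^{-2}\Big(\sum_jE_{ij}\|v_j\|\Big)^2.$$
This is (4). ∎

### C.2. Proof of Theorems 1 and 2

Write $\delta=\delta(A,E)$ and $\chi=\chi(A,E)$. If $\delta<\infty$, take $x$ satisfying (3) with $t=\delta$. The vectors $v_j=x_je_1$ satisfy (4) with $\gamma=1/\delta$, so $\chi\ge1/\delta$. This proves the lower bound in Theorem 2, and settles the case $\chi=0$.

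If $\chi>0$, Proposition 1 provides vectors satisfying (4) with $\gamma=\chi$. Choose $u$ by the zone theorem and put $x_j=\langle v_j,u\rangle$. Then $\|v_j\|\le c_n|x_j|$, so $x\ne0$, and
$$|(Ax)_i|\le\Big\|\sum_jA_{ij}v_j\Big\|\le\frac1\chi\sum_jE_{ij}\|v_j\|\le\frac{c_n}\chi(E|x|)_i.$$
Criterion (3) completes the proof of Theorem 2.

For Theorem 1, let $B$ be any scaling of $A$. The Cauchy–Schwarz inequality on each row gives
$$\big\||B|x\big\|^2\le s\sum_jx_j^2\sum_iB_{ij}^2\le s\|B\|^2\|x\|^2.$$
Thus $\|B\|\le\||B|\|\le\sqrt s\,\|B\|$, and so $\kappa^*(A)\le\chi(A)\le\sqrt s\,\kappa^*(A)$. Theorem 1 now follows from Theorem 2. ∎

### C.3. Proof of Theorem 3

If $x$ satisfies (3) and $LA=I_n$, then $|x|\le t|L|E|x|$. Hence $\rho(|L|E)\ge1/t$. The same $x$ satisfies (3) for every subset of rows. These observations give both lower bounds.

For the upper bounds, let $E^\eta=E+\eta\mathbf 1\mathbf 1^T$ with $\eta>0$. As $\eta\downarrow0$, the numbers $\delta_\eta:=\delta(A,E^\eta)\le\delta(A,E)$ increase to $\delta(A,E)$. Indeed, if their limit $t$ is finite, a limit point of unit solutions of (3) satisfies $|Ax|\le tE|x|$.

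For $d$ in the standard simplex, define
$$K(d)=\{x:|Ax|\le E^\eta d\},\qquad\Phi(d)_j=\max_{x\in K(d)}x_j.$$
Since $E^\eta d>0$ and $A$ has rank $n$, the set $K(d)$ is a symmetric convex body, and $\Phi$ is positive and continuous. Brouwer's theorem, applied to $\Phi/\|\Phi\|_1$, gives $d>0$ and $\lambda>0$ with $\Phi(d)=\lambda d$.

The plank theorem gives $x\in K(d)$ with $|x|\ge\lambda d/n$. Thus $|Ax|\le(n/\lambda)E^\eta|x|$, and
$$\delta_\eta\le n/\lambda.\tag{9}$$
By linear programming duality,
$$\Phi(d)_j=\min\{|y|^TE^\eta d:\ A^Ty=e_j\}.$$
The minimizers form the rows of a left inverse $L$ with $|L|E^\eta d=\lambda d$. Since $d>0$, we have $\lambda=\rho(|L|E^\eta)\ge\rho^*(A,E)$. Letting $\eta\downarrow0$ in (9) proves the first upper bound.

For the second, put $\hat a_i=a_i/(E^\eta d)_i$. Choose $n$ of these vectors with the largest absolute determinant, indexed by $S$. By Cramer's rule, every $\hat a_i$ is a combination of them with coefficients in $[-1,1]$.

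Suppose that $x\ne0$ and $|A_Sx|\le tE_S|x|$, and normalize so that $\max_j|x_j|/d_j=1$. Then $|\hat a_i^Tx|\le t$ for $i\in S$, and hence $|\hat a_i^Tx|\le nt$ for all $i$. Thus $x\in ntK(d)$, which gives $|x|\le nt\lambda d$ and $nt\lambda\ge1$. With (9),
$$\delta(A_S,E_S)\ge\frac1{n\lambda}\ge\frac{\delta_\eta}{n^2}.$$
Take the maximum over $S$ and let $\eta\downarrow0$. ∎

### C.4. Proof of Theorem 5

Consider a loopless multigraph with $M$ edges and $N\le2M$ vertices, and an integer $1\le k\le M$. Deciding whether it has a cut of size at least $k$ is NP-hard. Under the Exponential Time Hypothesis, this cannot be done in time $2^{o(M)}$. The latter follows from the sparsification lemma (Impagliazzo et al. 2001) and the standard linear-size reduction from 3-SAT.

**Construction.** Introduce a variable $y_i$ for each vertex and $z_e$ for each edge. Define $N+M$ pairs of linear forms $(f,g)$:
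$$(2z_e,\ y_i-y_j)\quad\text{for each edge }e=ij,\qquad\Big((2k-1)y_i,\ 2\sum_ez_e\Big)\quad\text{for each vertex }i.$$
Fix an integer $L\ge1$. For each pair, introduce its own variables $w_0,\dots,w_L$ and the $L+2$ forms
$$w_0-g-f,\qquad w_{l-1}-w_l\quad(1\le l\le L),\qquad w_L-g+f.$$
Their coefficients are the rows of a square integer matrix $A$ of order $n=(N+M)(L+2)$, with $L\le n\le9ML$. If all these forms vanish, then every $f$ vanishes, and hence so does every variable. Thus $A$ is nonsingular.

**Case 1: some cut has size at least $k$.** Encode the cut by $y\in\{\pm1\}^N$. Let $\lambda=1-1/(4k)$, and put $z_e=\lambda$ on cut edges and $z_e=0$ elsewhere. For an uncut edge, $f=g=0$, and we set its chain to zero.

Every other pair satisfies $g\ne0$ and $|f|\le\lambda|g|$. For vertices, this uses $2k-1\le2k\lambda^2$. Hence $(g+f)/(g-f)\in[1/(8k),8k]$. Let $w_0,\dots,w_L$ be the geometric progression from $g+f$ to $g-f$. The two end forms vanish, and
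$$\frac{|w_{l-1}-w_l|}{|w_{l-1}|+|w_l|}\le\tanh\frac{\ln(8k)}{2L}\le\frac{\ln(8M)}{2L}.$$
By (3), $\delta(A)\le\ln(8M)/(2L)$.

**Case 2: every cut has size at most $k-1$.** Suppose that $|Ax|\le t|A||x|$ with $t=1/(9M)$. Fix a pair $(f,g)$, and let $\mu$ be the sum of the absolute values of all terms of $f$ and $g$. By (7), there is $\varsigma\in\{\pm1\}$ with $\varsigma w_l=|w_l|$ along its chain. The first end row gives
$$\varsigma(g+f)\ge|w_0|-t(|w_0|+\mu)\ge-t\mu.$$
The other gives $\varsigma(g-f)\ge-t\mu$. Therefore
$$|f|\le|g|+t\mu.\tag{10}$$

By convexity, $\sum_{e=ij}|y_i-y_j|\le2(k-1)\|y\|_\infty$. Sum (10) over the edges, and also apply it at a vertex maximizing $|y_i|$. This gives
$$(1-t)\|z\|_1\le(k-1+tM)\|y\|_\infty,\qquad(1-t)(k-\tfrac12)\|y\|_\infty\le(1+t)\|z\|_1.$$
Since $(1-t)^2/(1+t)\ge1-3t$, a nonzero $y$ would imply $\frac12\le3tk+tM\le\frac49$. Thus $y=0$ and $z=0$. The end rows and (7) then force all chains to vanish, so $x=0$. Consequently $\delta(A)>1/(9M)$.

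**The gap.** The ratio of the two thresholds is
$$\frac{2L}{9M\ln(8M)}\ge\frac n{41M^2\ln(8M)}.$$
A polynomially bounded integer $L\ge(41M^2\ln(8M))^{1/\epsilon}$ makes this at least $n^{1-\epsilon}$. This proves the first claim. With $L=2^{\lceil M^{3/4}\rceil}$, the ratio exceeds $n/\log^3n$ for large $M$, while $n=2^{O(M^{3/4})}$. This proves the second. ∎

### C.5. Proof of Proposition 2

Suppose that $V$ and $W$ have unit rows, every row of $AV$ has norm $p$, and every row of $AW$ has norm $q$. For any scaling $B=D_1^{1/2}AD_2^{-1/2}$, test $B$ on $D_2^{1/2}V$ and $D_2^{1/2}W$ in the Frobenius norm:
$$\sigma_{\min}(B)^2\le p^2\frac{\operatorname{Tr}D_1}{\operatorname{Tr}D_2},\qquad\sigma_{\max}(B)^2\ge q^2\frac{\operatorname{Tr}D_1}{\operatorname{Tr}D_2}.$$
It follows that
$$\kappa^*(A)\ge q/p.\tag{11}$$

**Part 1.** For $t<1$, (3) and (7) would force $\operatorname{sign}x_1=\dots=\operatorname{sign}x_n=-\operatorname{sign}x_1$, and hence $x=0$. Thus $\delta(C_n)=1$.

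Let $V_\omega$ have rows $(\cos j\omega,\sin j\omega)$ for $j=1,\dots,n$. If $n\omega$ is an odd multiple of $\pi$, every row of $C_nV_\omega$ has norm $2|\sin(\omega/2)|$. The rows of $V=V_{\pi/n}$ satisfy (4) with $\gamma=c_n$, so $\chi(C_n)\ge c_n$. In (11), take $W=V_\pi$ for odd $n$ and $W=V_{\pi-\pi/n}$ for even $n$. This gives the lower bounds on $\kappa^*(C_n)$. Theorems 1 and 2 supply the claimed equalities.

**Part 2.** The case $n=1$ is immediate. Otherwise, symmetry gives $H^TH=m((1-r)I+r\mathbf 1\mathbf 1^T)$ for some $r$. Since $\|H\mathbf 1\|^2=mn$, we have $r=0$, and so $\kappa^*(H)=1$. Taking $x=\mathbf 1$ in (3) gives $\delta(H)\le n^{-1/2}$. Theorem 1 gives equality.

**Part 3.** Take $V,W$ from Part 1 for $C_k$. Applying (11) to $\binom{V}{-V}$ and $\binom{W}{W}$ gives $\kappa^*(A_\eta)\ge c_k/\eta$.

Write a solution of (3) for $t=\delta(A_\eta)$ as $x=(p+q,p-q)$, with $p,q\in\mathbb R^k$ and $\|(p,q)\|=1$. The two halves of $A_\eta x$ are $2(C_kp\pm\eta C_kq)$, so
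$$|C_kp|+\eta|C_kq|\le(1+\eta)\,\delta(A_\eta)\,|C_k|(|p|+|q|).$$
Suppose that $\delta(A_\eta)/\eta\to\lambda<1$ along a sequence $\eta\to0$. Then $p\to0$, and a limit point $q\ne0$ satisfies $|C_kq|\le\lambda|C_k||q|$. This contradicts Part 1. Hence $\liminf\delta(A_\eta)/\eta\ge1$.

**Part 4.** For $t<1$, the first row and (7) force $\operatorname{sign}x_1=-\operatorname{sign}x_2$, while the third forces equal signs. Thus $\delta(G_\eta)=1$.

The images of $(1,1)^T$ and $(1,-1)^T$ are the orthogonal vectors $(2,2,0)^T$ and $2\eta(1,-1,1)^T$. Rescaling the third row equalizes their lengths and preserves orthogonality, so $\kappa^*(G_\eta)=1$. The same decomposition gives $(G_\eta^+)_{11}=\frac14+\frac1{6\eta}$. The spectral radius of the nonnegative matrix $|G_\eta^+||G_\eta|$ is at least its $(1,1)$ entry, which exceeds $1/(6\eta)$. ∎
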